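\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CA}{\mathcal A}
\newcommand{\CT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\begin{document}
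\title[Partially observed control of SPDEs: a sharper SMP]{Partially Observed Optimal Control of Stochastic Partial Differential Equations: A Sharper Maximum Principle and Available Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work sharpens the Peng-type maximum principle for partially observed control of semilinear stochastic partial differential equations with correlated noise and a nonconvex control domain. The known principle says that a filtered increment of the second-order Hamiltonian is nonnegative. We prove that this increment dominates the available storage of a linear input--output system built from the usual adjoint processes. The coefficients are assumed deterministic and twice differentiable in the state, with the usual bounds. The sensor is bounded, as is the product of its gradient with the coefficient of the correlated noise. No differentiability in the control, nondegeneracy of the state noise, or regularity of the optimal control is required. For a family of heat equations with a scalar observation, the new bound is attained and decides exactly whether a constant noise profile with nonzero response is optimal, whereas the known principle accepts profiles that are not optimal.
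\end{abstract}
\maketitle

\section{Introduction}
This work concerns necessary conditions for optimal control when the state is seen only through a noisy sensor. For fully observed diffusions with a controlled diffusion coefficient and a nonconvex control domain, the stochastic maximum principle (SMP) is due to Peng \cite{Pen90}. Infinite-dimensional versions were proved by Du and Meng \cite{DM13}, Fuhrman, Hu and Tessitore \cite{FHT13}, L\"u and Zhang \cite{LZ14}, and Stannat and Wessels \cite{SW21}.

Under partial observations, early results include those of Bensoussan \cite{Ben83}, Haussmann \cite{Hau87}, and Baras, Elliott and Kohlmann \cite{BEK89}. Li and Tang \cite{LT95} and Tang \cite{Tan98} obtained Peng's principle in finite dimensions by treating the likelihood as an additional state. The work closest to ours is that of Cao, Qian and Yin \cite{CQY25}, who carried this approach to semilinear stochastic partial differential equations (SPDEs) on an interval. Later papers enlarge the class of models to forward--backward systems with jumps \cite{QYCZ26}, counting observations \cite{XY26}, and mean-field dynamics with common noise \cite{SS26}.

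Our aim is to strengthen the conclusion. The principle in \cite[Theorem 2.3]{CQY25} has the form $\CH_t(v)\ge0$, where $\CH_t(v)$ is the filtered increment of the second-order Hamiltonian when the optimal action is replaced by $v$. Under Assumption \ref{ass} we prove
\begin{equation}\label{intro}
\CH_t(v)\ \ge\ \sum_{j=1}^d\CA_t\big(\delta h^j(t;v),\delta g^j(t;v)\big)\ \ge\ 0 .
\end{equation}
Here $\delta h^j$ and $\delta g^j$ are the changes that $v$ makes to the $j$th sensor and to the $j$th coefficient of the correlated noise. The functional $\CA_t$ is the available storage, in the sense of Willems \cite{Wil72}, of a linear system on $[t,T]$. That system is determined by the optimal pair and the usual adjoint processes, so no further adjoint equation is introduced.

To see what the inequality $\CH_t(v)\ge 0$ misses, consider a sensor that is currently switched off. A spike variation switches it on for a short time and then returns to the original policy. If that policy ignores the readings of an idle sensor, the new data are never used, and the variation assigns them no value. Thus a policy that leaves a free sensor off can satisfy Peng's principle; see Example \ref{ex:sensor}. A related effect is known in economics from Radner and Stiglitz \cite{RS84}.

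We let the policy use the new data without having to differentiate it. After the spike, the controller subtracts an adapted offset from the observation and feeds the result to the original policy. The offset is proportional to the observation increment collected during the spike. For a spike of length $\e$ it has size $\sqrt\e$, and it changes the cost at order $\e$, as the spike does. Optimizing over the offset gives $\CA_t$.

Several ingredients have a history. Adapted shifts of a Wiener path, compensated by Girsanov's theorem, go back to Bismut \cite{Bis81}. The description of the second-order adjoint as a bilinear form on $L^4$ is taken from \cite{FHT13}. The offset acts as a singular control, and Corollary \ref{cor} is obtained by the concentration argument behind Goh's conditions \cite{Goh66}. With full observation, the trace of the matrix in that corollary was already known to be nonnegative; see Zhou \cite{Zho91} and, for SPDEs, Stannat and Wessels \cite{SW24}. Second-order necessary conditions for singular stochastic controls or critical directions are studied in \cite{ZZ15,FZZ17}. In contrast, \eqref{intro} applies to every optimal control and every competing action. We have not found it in the literature, even in finite dimensions.

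Our assumptions allow systems of equations and, for initial data in $L^4$, any space dimension. They also contain three requirements that are not listed in \cite{CQY25}: a bounded second derivative of the sensor, polynomial growth of the running cost in the control, and the product bound (H4). The first two are used to make the adjoint equations meaningful. Remark \ref{rem:H4} shows that without the third the second-order adjoint can be infinite.

We now formulate the problem. On $(\Omega,\CF,\PP)$ let $x_0$ be an initial state, $W$ a cylindrical Wiener process in a separable Hilbert space $\Xi$, and $Y$ a $d$-dimensional Brownian motion, all independent. Let $(\CF_t)$ be the augmented filtration they generate, and put $\CF^Y_t=\sigma(Y_s:s\le t)$. The control domain $U$ is a nonempty subset of a separable Banach space. A control is \emph{admissible} if it is a $U$-valued nonanticipative Borel functional of $Y$ with $\sup_{t\le T}\EE\|u_t\|^\nu<\infty$ for all $\nu\ge1$. With $f=b-\sum_jg^jh^j$, the state and the likelihood solve
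\begin{equation}\label{state}
\begin{aligned}
dx_t&=[Ax_t+f(t,x_t,u_t)]\,dt+\sigma(t,x_t,u_t)\,dW_t+g(t,x_t,u_t)\,dY_t,\\
d\rho_t&=\rho_t\,h(t,x_t,u_t)\cdot dY_t,\qquad \rho_0=1 .
\end{aligned}
\end{equation}
Under the measure $\rho_T\,d\PP$ the process $B=Y-\int_0^\cdot h\,dt$ is a Brownian motion, and
\[
dx=(Ax+b)\,dt+\sigma\,dW+g\,dB,\qquad dY=h\,dt+dB .
\]
The problem is to minimize, over admissible controls,
\begin{equation}\label{cost}
J(u)=\EE\Big[\int_0^T\rho_tL(t,x_t,u_t)\,dt+\rho_TM(x_T)\Big],
\end{equation}
where $L(t,x,u)=\int_\Lambda\ell(t,\lambda,x(\lambda),u)\,d\lambda$ and $M(x)=\int_\Lambda m(\lambda,x(\lambda))\,d\lambda$.

Section \ref{sec:ass} gives the assumptions and the main results. Section \ref{sec:var} constructs the variation. Section \ref{sec:adj} expresses its cost through the adjoint processes and proves the results. Section \ref{sec:ex} shows that the improvement is strict and that the bound is attained.

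\section{Notation and assumptions}\label{sec:ass}
Let $(\Lambda,d\lambda)$ be a finite, countably generated measure space. We write $L^2$ and $L^4$ for $L^2(\Lambda;\rr^N)$ and $L^4(\Lambda;\rr^N)$, with norms $\|\cdot\|_2$ and $\|\cdot\|_4$, and $\qv{\cdot,\cdot}$ for the inner product of $L^2$. The same symbols are used for functions on $\Lambda$ whose values are Hilbert--Schmidt operators into $\rr^N$. For an $L^4$-valued random variable put $\mn{X}_\nu=(\EE\|X\|_4^\nu)^{1/\nu}$; for real or $\rr^d$-valued variables the Euclidean norm replaces $\|\cdot\|_4$. We say that $X$ \emph{has all moments} if $\mn X_\nu<\infty$ for every $\nu$. We fix an orthonormal basis $(e_i)$ of $\Xi$, and $K$ denotes a constant that may change between lines. Evolution equations are understood in the mild sense.

\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[\rm(H1)] $A$ generates a $C_0$-semigroup on $L^2$ that restricts to a $C_0$-semigroup on $L^4$. For every $\nu\ge2$, $\EE\|x_0\|_2^\nu<\infty$ and $\int_0^T\mn{e^{tA}x_0}_\nu^2\,dt<\infty$.
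\item[\rm(H2)] The functions $b,g^j\in\rr^N$, $\sigma\in\mathcal L_2(\Xi,\rr^N)$, $\ell\in\rr$ of $(t,\lambda,x,u)$, and $m\in\rr$ of $(\lambda,x)$, are deterministic, measurable, continuous in $(t,u)$, and $C^2$ in $x\in\rr^N$. The derivatives $b_x,b_{xx},\sigma_x,\sigma_{xx},g_x,g_{xx},\ell_{xx},m_{xx}$ are bounded. At $x=0$, the functions $b,\sigma,g,\ell,\ell_x,m,m_x$ are bounded by $K(1+\|u\|)^K$. We use the letters $b,\sigma,g$ for the Nemytskii operators as well.
\item[\rm(H3)] $h:[0,T]\times L^2\times U\to\rr^d$ is bounded, continuous, and uniformly Lipschitz in $x$. Its restriction to $L^4$ is $C^2$ in $x$, with uniformly bounded second derivative.
\item[\rm(H4)] $\|g(t,x,u)\|_4\,\|h_x(t,x,u)\|_2\le K$ for all $t$, $u$ and $x\in L^4$.
\end{itemize}
\end{ass}

Condition (H1) holds for the Dirichlet Laplacian on a bounded open subset of $\rr^n$ and deterministic $x_0\in L^4$. On an interval $x_0\in L^2$ suffices, since $\|e^{t\Delta}x_0\|_4\le Kt^{-1/8}\|x_0\|_2$. If $\Lambda$ is a single point, \eqref{state} is an equation in $\rr^N$. Condition (H4) holds if $g$ is bounded or if $h$ does not depend on $x$.

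For $c\in\rr^d$ and $y\in L^2$ we write $gc=\sum_jc^jg^j$, $g^*y=(\qv{g^j,y})_j$, and $h_xy=(\qv{h^j_x,y})_j$. Since $f_xy=b_xy-(g_xy)h-g(h_xy)$, condition (H4) makes $f$ uniformly Lipschitz on both $L^2$ and $L^4$. We use the following standard inequality for stochastic convolutions in $L^4$ (see \cite{NVW07} and \cite[Appendix]{FHT13}): for $\nu\ge2$ and progressive $\phi,\Phi$,
\begin{equation}\label{conv}
\mn{\textstyle\int_t^se^{(s-r)A}\big(\phi_r\,dr+\Phi_r\,d(W,Y)_r\big)}_\nu
\le K\int_t^s\mn{\phi_r}_\nu\,dr+K\Big(\int_t^s\mn{\Phi_r}_\nu^2\,dr\Big)^{1/2}.
\end{equation}
Picard iteration gives a unique solution of \eqref{state}, with $\sup_t\EE\|x_t\|_2^\nu<\infty$ and $\sup_t\mn{x_t-e^{tA}x_0}_\nu<\infty$. Hence $\mn{x_t}_\nu$ is square integrable on $(0,T)$ and bounded away from $t=0$, and $\mn{x_s-x_t}_\nu\to0$ as $s\downarrow t>0$. Since $h$ is bounded, $\rho_t$ and $\rho_t^{-1}$ have all moments, uniformly in $t$.

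Fix an admissible control $\wh u$ with solution $(\wh x,\wh\rho)$. For a coefficient $\varphi$, or one of its derivatives in $x$, set
\[
\wh\varphi_s=\varphi(s,\wh x_s,\wh u_s),\qquad \delta\varphi(s;v)=\varphi(s,\wh x_s,v)-\wh\varphi_s .
\]
From now on $d\QQ=\wh\rho_T\,d\PP$ and $B=Y-\int_0^\cdot\wh h_s\,ds$. By H\"older's inequality, a bound or a convergence that holds for moments of every order under one of $\PP,\QQ$ holds under the other. Inequality \eqref{conv} also holds under $\QQ$, with $B$ in place of $Y$.

The Hamiltonian is
\[
H(t,x,u,p,q_1,q_2,\zeta)=L(t,x,u)+\qv{p,b(t,x,u)}+\qv{q_1,\sigma(t,x,u)}+\qv{q_2,g(t,x,u)}+\zeta\cdot h(t,x,u).
\]
The first-order adjoint equations are
\begin{align}
dz_s&=-\wh L_s\,ds+z_{1,s}\,dW_s+z_{2,s}\cdot dB_s, & z_T&=M(\wh x_T),\label{z}\\
dp_s&=-[A^*p_s+\wh H_{x,s}]\,ds+q_{1,s}\,dW_s+q_{2,s}\,dB_s, & p_T&=M_x(\wh x_T).\label{p}
\end{align}
Here and below the last four arguments of $H$ are $(p_s,q_{1,s},q_{2,s},\zeta_s)$, where
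\[
\zeta_s=z_{2,s}-\wh g_s^{\,*}p_s ,
\]
and they are held fixed when $x$ or $u$ is varied. By (H4), the driver of \eqref{p} is uniformly Lipschitz in $(p,q_1,q_2)$.

A backward evolution equation with a Lipschitz driver and square-integrable data has a unique square-integrable mild solution \cite{HP91}. The filtration enters that result only through martingale representation. This property holds for $(W,B)$ under $\QQ$, because it is preserved by an equivalent change of measure. Thus \eqref{z} and \eqref{p} are uniquely solvable in $L^2(ds\otimes d\QQ)$, and H\"older's inequality gives
\begin{equation}\label{theta}
\vartheta:=1+\|p\|_2+\|q_1\|_2+\|q_2\|_2+|\zeta|\ \in\ L^{3/2}(ds\otimes d\QQ).
\end{equation}

An \emph{input} is a bounded $\rr^d$-valued $(\CF^Y_s)$-progressive process $k$. Let $t>0$, and let $\alpha\in\rr$ and $a\in L^4$ be $\CF_t$-measurable with all moments. The \emph{tangent system} on $[t,T]$ is
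\begin{equation}\label{tangent}
\begin{aligned}
dy_s&=[Ay_s+\wh b_xy_s-\wh g_s(\wh h_xy_s)+\wh g_sk_s]\,ds+\wh\sigma_xy_s\,dW_s+\wh g_xy_s\,dB_s, & y_t&=a,\\
d\eta_s&=\wh h_s\cdot k_s\,ds+(\wh h_xy_s)\cdot dB_s, & \eta_t&=\alpha .
\end{aligned}
\end{equation}
Apart from $A$, the operators acting on $y$ are uniformly bounded on $L^4$. So $y_s$ and $\eta_s$ have all moments, uniformly in $s$. We write $y^{t,a}$ for $y$ when $k=0$.

For $L^4$-valued processes $y,y'$ define
\begin{equation}\label{Pi}
\Pi_t(y,y')=M_{xx}(\wh x_T)(y_T,y_T')+\int_t^T\big[\wh H_{xx}(y_s,y_s')+q_{2,s}^*y_s\cdot\wh h_xy'_s+q_{2,s}^*y'_s\cdot\wh h_xy_s\big]\,ds .
\end{equation}
The integrand is at most $K\vartheta_s\|y_s\|_4\|y_s'\|_4$ in absolute value. Therefore
\begin{equation}\label{Pibound}
\|\Pi_t(y,y')\|_{L^{6/5}(\QQ)}\le K\sup_s\|y_s\|_{L^{18}(\QQ;L^4)}\,\sup_s\|y'_s\|_{L^{18}(\QQ;L^4)} .
\end{equation}
The second-order adjoint is the symmetric bilinear form on $L^4$ given by
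\begin{equation}\label{P}
P_t(a,a')=\EQ\big[\Pi_t(y^{t,a},y^{t,a'})\,\big|\,\CF_t\big].
\end{equation}

We record its properties. The linear estimate for \eqref{tangent}, localized on events of $\CF_t$, gives $\EQ[\|y_s^{t,a}\|_4^\nu|\CF_t]\le K\|a\|_4^\nu$. The conditional H\"older inequality then yields
\begin{equation}\label{Pbound}
|P_t(a,a')|\le K\Big(1+\EQ\Big[\int_0^T\vartheta_s^{3/2}ds\,\Big|\,\CF_t\Big]\Big)^{2/3}\|a\|_4\|a'\|_4 .
\end{equation}
For $s>t$, the processes $y^{t,a}$ and $y^{s,a}$ solve the same equation on $[s,T]$, and $\mn{y^{t,a}_s-a}_\nu\to0$ as $s\downarrow t$. Hence
\begin{equation}\label{Pcont}
\Pi_s(y^{s,a},y^{s,a'})\to\Pi_t(y^{t,a},y^{t,a'})\quad\text{in }L^1(\QQ)\text{ as }s\downarrow t .
\end{equation}
For deterministic $a,a'$ the same argument gives two-sided continuity in time, and so a measurable version. Take its optional projection for $a,a'$ in a countable dense subspace over the rationals, and extend by \eqref{Pbound}. This defines $P$ as a progressive process of bounded bilinear forms, with $\sup_t\EQ\|P_t\|^{3/2}<\infty$. Approximation by simple random variables shows that \eqref{P} holds for all $\CF_t$-measurable $a,a'$ with all moments.

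For $\Phi\in L^4(\Lambda;\mathcal L_2(\Xi,\rr^N))$ put $P_t[\Phi]=\sum_iP_t(\Phi e_i,\Phi e_i)$, and likewise with $\rr^d$ in place of $\Xi$. The series converges absolutely. Indeed, fix $\omega$, signs $s_i$, and independent standard Gaussians $G_i$. A finite sum $\sum_is_iP_t(\Phi e_i,\Phi e_i)$ is the Gaussian mean of $P_t(\sum_is_iG_i\Phi e_i,\sum_iG_i\Phi e_i)$, which is at most $K\|P_t\|\,\|\Phi\|_4^2$.

\subsection{Main results}
An \emph{action at time $t$} is an $\CF_t^Y$-measurable $U$-valued random variable $v$ such that $\|v\|$ has all moments. Set
\begin{equation}\label{calH}
\CH_t(v)=\EQ\Big[\delta H(t;v)+\tfrac12P_t[\delta\sigma(t;v)]+\tfrac12P_t[\delta g(t;v)]\,\Big|\,\CF_t^Y\Big].
\end{equation}
Define the $\rr^d$-valued \emph{output} of the tangent system by
\begin{equation}\label{out}
O_s^j(\eta,y)=\eta\,\zeta_s^j+\qv{q^j_{2,s},y}-P_s(\wh g^{\,j}_s,y),\qquad j=1,\dots,d .
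\end{equation}
Its \emph{available storage} is
\begin{equation}\label{stor}
\CA_t(\alpha,a)=\esssup_k\ \EQ\Big[\int_t^Tk_s\cdot O_s(\eta_s,y_s)\,ds\,\Big|\,\CF_t^Y\Big],
\end{equation}
where $k$ ranges over all inputs and $(\eta,y)$ solves \eqref{tangent}. The choice $k=0$ shows that $\CA_t$ takes values in $[0,\infty]$.

\begin{thm}[Maximum principle with available storage]\label{thm}
Let Assumption \ref{ass} hold, and let $\wh u$ be optimal. There is a set $\CT\subset(0,T)$ of full measure such that, for every $t\in\CT$ and every action $v$ at time $t$,
\begin{equation}\label{main}
\CH_t(v)\ \ge\ \sum_{j=1}^d\CA_t\big(\delta h^j(t;v),\,\delta g^j(t;v)\big)\qquad\text{a.s.}
\end{equation}
In particular, the terms on the right are finite, and $\CA_t(0,0)=0$.
\end{thm}

The last assertion is the case $v=\wh u_t$. It says that the tangent system with output $-O$ is passive.

The right side of \eqref{main} depends on the whole interval $[t,T]$. Keeping only inputs concentrated near $t$ gives a weaker condition in closed form. Define the $d\times d$ matrices
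\[
S_t^{jl}=-\EQ\big[O_t^j(\wh h^l_t,\wh g^{\,l}_t)\,\big|\,\CF_t^Y\big],\qquad
D_t^{jl}(v)=\EQ\big[O_t^j(\delta h^l(t;v),\delta g^l(t;v))\,\big|\,\CF_t^Y\big].
\]

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm}, let $t\in\CT$ and let $v$ be an action at time $t$. Almost surely, $S_t$ is symmetric and positive semidefinite, the range of $D_t(v)$ lies in that of $S_t$, and
\begin{equation}\label{inst}
\CH_t(v)\ge\tfrac12\tr\big(D_t(v)^\top S_t^+D_t(v)\big),
\end{equation}
where $S_t^+$ is the Moore--Penrose inverse.
\end{cor}

Section \ref{sec:ex} shows that \eqref{main} is strictly stronger than \eqref{inst}.

\begin{rem}
The inequality $\CH_t(v)\ge0$ is that of \cite[Theorem 2.3]{CQY25}, and \eqref{P} is the dual form of the second-order adjoint equation there. In this comparison the product $g^jh_x^j$ is read as the rank-one operator $y\mapsto g^j\qv{h_x^j,y}$, because $h$ is a functional of the whole state. Our proofs use no result of \cite{CQY25}.
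\end{rem}

\begin{rem}\label{rem:H4}
Condition (H4) cannot simply be omitted. Let $\Lambda$ be a point, $N=d=1$, $U=\rr^2$, and let $A,b,\sigma,m,x_0$ vanish. Take
\[
g=u^1,\qquad h=-\sin(x-u^2),\qquad \ell=\tfrac12(x-u^2)^2 ,
\]
where $u=(u^1,u^2)$. Put $\wh u^1_s=(Y_{T/2})^4\,1_{\{s>T/2\}}$ and $\wh u_s^2=\int_0^s\wh u^1_r\,dY_r$. Then $\wh x=\wh u^2$, $\QQ=\PP$ and $J(\wh u)=0$, so $\wh u$ is optimal and $z=p=0$. However, $y^{t,1}_s=\exp\int_t^s\wh u_r^1\,dr$, and \eqref{P} gives $P_t(1,1)=+\infty$ for $t<T/2$.

The same construction works for the heat equation with zero cost, if $x$ in the sensor is replaced by the first Fourier coefficient and $\wh u^2$ tracks that coefficient. The first variation then has infinite second moment. So some condition of this kind is needed for \cite[Lemma 3.1]{CQY25} as well.
\end{rem}

\section{Variational inequality}\label{sec:var}
In this section and the next, $\wh u$ is optimal.

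\subsection{Offsets of the observation}
An input $\kappa$ is \emph{simple} if $\kappa=\sum_i\kappa_i1_{(s_i,s_{i+1}]}$ for a finite deterministic partition and bounded $\CF^Y_{s_i}$-measurable $\kappa_i$. Let $J(u,\kappa)$ be the cost \eqref{cost} when $h$ is replaced by $h-\kappa_t$ throughout \eqref{state}, that is, for the system
\begin{equation}\label{offset}
dx=(Ax+f+g\kappa)\,dt+\sigma\,dW+g\,dY,\qquad d\rho=\rho\,(h-\kappa)\cdot dY .
\end{equation}
The moment bounds of Section \ref{sec:ass} hold for \eqref{offset}, with constants depending on $\kappa$ only through its supremum.

\begin{lem}\label{lem:shift}
For every admissible $u$ and every simple input $\kappa$, we have $J(u,\kappa)\ge J(\wh u)$.
\end{lem}
\begin{proof}
Put $Y'=Y+\int_0^\cdot\kappa_s\,ds$. By induction over the partition, $Y$ is a nonanticipative Borel functional of $Y'$. Hence $u(Y)=u'(Y')$ for a nonanticipative Borel functional $u'$. Let
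\[
\mathcal E_t=\exp\Big(-\int_0^t\kappa_s\cdot dY_s-\frac12\int_0^t|\kappa_s|^2ds\Big),\qquad d\PP'=\mathcal E_T\,d\PP .
\]
By Girsanov's theorem, the law of $(x_0,W,Y')$ under $\PP'$ is that of $(x_0,W,Y)$ under $\PP$. Since $\mathcal E_T$ has all moments, $u'$ is admissible.

The first equation in \eqref{offset} is the state equation in \eqref{state}, driven by $(W,Y')$ and controlled by $u'(Y')$. The corresponding likelihood is $\rho'_t=\exp(\int_0^th\cdot dY'-\frac12\int_0^t|h|^2ds)$. Expanding the exponents gives $\rho_t'\mathcal E_t=\rho_t$. Therefore $J(u,\kappa)=J(u')\ge J(\wh u)$.
\end{proof}

\subsection{Spike variation with an offset}
Let $\CT$ be the set of $t\in(0,T)$ that are Lebesgue points, in the Bochner sense, of the following maps:
\begin{itemize}
\item $s\mapsto(p_s,q_{1,s},q_{2,s},\zeta_s)$, for the norm of $L^{3/2}(\QQ)$ with spatial norm $\|\cdot\|_2$;
\item $s\mapsto(\wh b_s,\wh\sigma_s,\wh g_s,\wh h_s,\wh L_s)$, for the norm $\mn\cdot_\nu$, for every integer $\nu\ge2$.
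\end{itemize}
This set has full measure. Fix $t\in\CT$ and an action $v$ at time $t$, and put $\tau=t+\e<T$. For $\varphi=b,\sigma,g,h,L$, dominated convergence shows that $s\mapsto\varphi(s,\wh x_s,v)$ is right continuous at $t$ in every $\mn\cdot_\nu$. Also $\mn{\delta\varphi(s;v)}_\nu$ is bounded on $[t,T]$. Consequently, as $\e\to0$,
\begin{equation}\label{leb}
\frac1\e\int_t^\tau\mn{\delta\varphi(s;v)-\delta\varphi(t;v)}_\nu^2\,ds\to0,\qquad
\frac1\e\int_t^\tau\EQ|\delta H(s;v)-\delta H(t;v)|\,ds\to0 .
\end{equation}

Fix $F\in\CF_t^Y$ and simple inputs $k^1,\dots,k^d$ that vanish outside $(t,T]\times F$. Define
\begin{equation}\label{variation}
u^\e=\begin{cases}v&\text{on }(t,\tau]\times F,\\ \wh u&\text{elsewhere},\end{cases}
\qquad
\kappa_s^\e=1_{\{s>\tau\}}1_{\{|Y_\tau-Y_t|\le1\}}\sum_{j=1}^d(Y^j_\tau-Y^j_t)\,k_s^j .
\end{equation}
The inputs $\kappa^\e$ are simple and bounded uniformly in $\e$. Lemma \ref{lem:shift} gives the variational inequality
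\begin{equation}\label{VI}
J(u^\e,\kappa^\e)-J(\wh u)\ge0 .
\end{equation}

For a solution $(x,\rho)$ of \eqref{offset} write
\[
\chi=x-\wh x,\qquad \Gamma=\rho/\wh\rho,\qquad [\varphi]_s=\varphi(s,x_s,u_s)-\wh\varphi_s .
\]
Then $\Gamma_s$ has all moments, uniformly in $s$. With $g$ evaluated at $(s,x_s,u_s)$,
\begin{equation}\label{diff}
d\chi=(A\chi+[f]+g\kappa)\,ds+[\sigma]\,dW+[g]\,dY,\qquad d\Gamma=\Gamma\,([h]-\kappa)\cdot dB .
\end{equation}

To expand these processes for the pair \eqref{variation}, set, for $j\le d$ and $i\ge1$,
\begin{align*}
\gamma_j&=\e^{-1/2}(Y_\tau^j-Y_t^j), & (\alpha^j,a^j)&=1_F\,(\delta h^j(t;v),\delta g^j(t;v)),\\
\gamma_{d+i}&=\e^{-1/2}(W_\tau-W_t)e_i, & (\alpha^{d+i},a^{d+i})&=1_F\,(0,\delta\sigma(t;v)e_i),\qquad k^{d+i}=0 .
\end{align*}
The $\gamma_i$ depend on $\e$. Under $\PP$ they are independent standard Gaussians, independent of $\CF_t$. Let $(\eta^i,y^i)$ solve \eqref{tangent} with data $(\alpha^i,a^i,k^i)$, and put
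\begin{equation}\label{etatilde}
\widetilde\eta^{\,i}_s=\eta^i_s-\int_t^sk^i_r\cdot dY_r=\alpha^i+\int_t^s(\wh h_xy_r^i-k_r^i)\cdot dB_r .
\end{equation}
These processes do not depend on $\e$.

\begin{lem}\label{lem:est}
For the pair \eqref{variation} and every $\nu\ge2$,
\begin{equation}\label{apriori}
\sup_{s\in[t,T]}\big(\mn{\chi_s}_\nu+\mn{\Gamma_s-1}_\nu+\mn{\kappa^\e_s}_\nu\big)\le K\sqrt\e .
\end{equation}
Moreover, if $(X,X^i)$ is any of the pairs $(\chi,y^i)$, $(\Gamma-1,\widetilde\eta^{\,i})$, $(\kappa^\e,k^i)$, then
\begin{equation}\label{approx}
\lim_{n\to\infty}\limsup_{\e\to0}\sup_{s\in(\tau,T]}\mn{\e^{-1/2}X_s-\textstyle\sum_{i\le n}\gamma_iX_s^i}_\nu=0 .
\end{equation}
\end{lem}
\begin{proof}
Both claims for $\kappa^\e$ follow from its definition, since $\PP(|Y_\tau-Y_t|>1)\to0$.

We have $\chi_t=0$ and $\Gamma_t=1$. On $(t,\tau]$ the differences $[f],[\sigma],[g],[h]$ have bounded moments. After $\tau$ their norms are at most $K\|\chi_s\|_4$. Thus \eqref{conv} and Gronwall's lemma give \eqref{apriori} for $\chi$. The Burkholder--Davis--Gundy inequality then gives it for $\Gamma$.

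On $(t,\tau]$ we have $[\varphi]_s=1_F\delta\varphi(s;v)+O(\sqrt\e)$ in all moments, for $\varphi=\sigma,g,h$. Insert this in \eqref{diff}. Using \eqref{conv}, \eqref{leb}, strong continuity of the semigroup on $L^4$, and $B_\tau-B_t=Y_\tau-Y_t+O(\e)$, we obtain
\begin{equation}\label{attau}
\mn{\e^{-1/2}\chi_\tau-\textstyle\sum_i\gamma_ia^i}_\nu+\mn{\e^{-1/2}(\Gamma_\tau-1)-\textstyle\sum_i\gamma_i\alpha^i}_\nu\to0 .
\end{equation}
The Gaussian tail satisfies
\[
\mn{\textstyle\sum_{i>n}\gamma_ia^i}_\nu\le K\mn{(\textstyle\sum_{i>n}|a^i|^2)^{1/2}}_\nu=:\beta_n ,
\]
where $\beta_n$ does not depend on $\e$ and tends to zero. For each $i$, $y^i_\tau\to a^i$ and $\widetilde\eta^{\,i}_\tau\to\alpha^i$ in all moments.

For $s>\tau$ write $[\varphi]_s=\overline\varphi_x\chi_s$, where $\overline\varphi_x=\int_0^1\varphi_x(s,\wh x_s+r\chi_s,\wh u_s)\,dr$. Under $\PP$ the equation for $y^i$ is
\[
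dy^i=(Ay^i+\wh f_xy^i+\wh gk^i)\,ds+\wh\sigma_xy^i\,dW+\wh g_xy^i\,dY .
\]
Fix $n\ge d$. The $\gamma_i$ are $\CF_\tau$-measurable, so $\varrho=\e^{-1/2}\chi-\sum_{i\le n}\gamma_iy^i$ solves, on $[\tau,T]$,
\[
d\varrho=(A\varrho+\overline f_x\varrho+r_f+r_0)\,ds+(\overline\sigma_x\varrho+r_\sigma)\,dW+(\overline g_x\varrho+r_g)\,dY ,
\]
with
\[
r_\varphi=\sum_{i\le n}\gamma_i(\overline\varphi_x-\wh\varphi_x)y^i,\qquad r_0=\e^{-1/2}g\kappa^\e-\wh g\sum_{j\le d}\gamma_jk^j .
\]
For fixed $y\in L^4$ and $\varphi=f,\sigma,g,h$, the map $x\mapsto\varphi_x(s,x,u)y$ is continuous on $L^4$ and bounded by $K\|y\|_4$. By \eqref{apriori} and dominated convergence, $\int_\tau^T\mn{(\overline\varphi_x-\wh\varphi_x)y_s^i}_\nu^\nu\,ds\to0$ for every $\nu$. By H\"older's inequality the same holds for $r_\varphi$. It also holds for $r_0$, by \eqref{apriori} and the claim for $\kappa^\e$.

Now \eqref{conv}, \eqref{attau} and Gronwall's lemma give $\limsup_\e\sup_s\mn{\varrho_s}_\nu\le K\beta_n$, with $K$ independent of $n$. This is \eqref{approx} for $\chi$. Finally,
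\[
\frac{\Gamma_s-1}{\sqrt\e}=\frac{\Gamma_\tau-1}{\sqrt\e}+\int_\tau^s\Gamma_r\Big(\overline h_x\frac{\chi_r}{\sqrt\e}-\frac{\kappa_r^\e}{\sqrt\e}\Big)\cdot dB_r .
\]
Compare this with \eqref{etatilde}. The Burkholder--Davis--Gundy inequality and the convergences just proved give \eqref{approx} for $\Gamma-1$.
\end{proof}

\section{Adjoint representation of the variational inequality}\label{sec:adj}

\subsection{An exact formula for the cost}
\begin{lem}\label{lem:exact}
For every admissible $u$ and simple input $\kappa$,
\begin{equation}\label{exact}
\begin{aligned}
J(u,\kappa)-J(\wh u)={}&\EQ\Big[\Gamma_T\big(M(x_T)-M(\wh x_T)-\qv{M_x(\wh x_T),\chi_T}\big)\Big]\\
&+\EQ\int_0^T\Gamma_s\Big([H]_s-\qv{\wh H_{x,s},\chi_s}+q_{2,s}^*\chi_s\cdot[h]_s-\kappa_s\cdot(\zeta_s+q_{2,s}^*\chi_s)\Big)ds .
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Put $\psi=[h]-\kappa$, so that $d\Gamma=\Gamma\psi\cdot dB$. We have $J(\wh u)=\EQ z_0$ and
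\[
J(u,\kappa)=\EQ\Big[\int_0^T\Gamma_sL(s,x_s,u_s)\,ds+\Gamma_TM(x_T)\Big].
\]
It\^o's formula for $\Gamma z$ therefore gives
\begin{equation}\label{ex1}
J(u,\kappa)-J(\wh u)=\EQ\Big[\Gamma_T\big(M(x_T)-M(\wh x_T)\big)+\int_0^T\Gamma\,([L]+z_2\cdot\psi)\,ds\Big].
\end{equation}
In terms of $B$, the first equation in \eqref{diff} is
\[
d\chi=(A\chi+[b]-g\psi)\,ds+[\sigma]\,dW+[g]\,dB .
\]
Apply the product rule after testing against the domain of $A^*$. Since $g-[g]=\wh g$,
\[
d(\Gamma\chi)=\big(A(\Gamma\chi)+\Gamma([b]-\wh g\psi)\big)ds+\Gamma[\sigma]\,dW+\sum_j\Gamma([g^j]+\psi^j\chi)\,dB^j .
\]
The forcing terms are square integrable. The duality between this equation and \eqref{p}, obtained from It\^o's formula for the Yosida approximations, reads
\[
\EQ\qv{p_T,\Gamma_T\chi_T}=\EQ\int_0^T\Gamma\Big(\qv{p,[b]-\wh g\psi}+\qv{q_1,[\sigma]}+\qv{q_2,[g]}+q_2^*\chi\cdot\psi-\qv{\wh H_x,\chi}\Big)ds .
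\]
Add and subtract this quantity in \eqref{ex1}, and use $z_2\cdot\psi-\qv{p,\wh g\psi}=\zeta\cdot[h]-\zeta\cdot\kappa$.
\end{proof}

The term of \eqref{exact} that is linear in the offset vanishes.

\begin{lem}\label{lem:zeta}
For almost every $s$, $\EQ[\zeta_s|\CF_s^Y]=0$ a.s.
\end{lem}
\begin{proof}
Take $u=\wh u$ and $\kappa=ck$, where $k$ is simple and $c\in[-1,1]$. As in the proof of \eqref{apriori}, $\chi$ and $\Gamma-1$ are $O(|c|)$ in all moments, uniformly in time. By Taylor's formula, \eqref{theta}, and Lemmas \ref{lem:shift} and \ref{lem:exact},
\[
0\le J(\wh u,ck)-J(\wh u)=-c\,\EQ\int_0^Tk_s\cdot\zeta_s\,ds+O(c^2).
\]
So the integral is zero for every simple $k$. For rational $r$ and $G$ in a countable algebra generating $\CF_r^Y$, it follows that $\EQ[1_G\zeta_s]=0$ for almost every $s>r$. The claim follows because $\CF_s^Y$ is generated by the $\CF_r^Y$ with rational $r<s$.
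\end{proof}

\subsection{The limit of the cost variation}
\begin{prop}\label{prop:limit}
For the variation \eqref{variation},
\begin{equation}\label{limit}
\lim_{\e\to0}\frac{J(u^\e,\kappa^\e)-J(\wh u)}{\e}=\EQ[1_F\,\delta H(t;v)]+\sum_i\EQ Z_{ii},
\end{equation}
where
\[
Z_{ij}=\tfrac12\Pi_t(y^i,y^j)-\int_t^Tk^i_s\cdot\big(\widetilde\eta^{\,j}_s\zeta_s+q_{2,s}^*y^j_s\big)\,ds .
\]
\end{prop}
\begin{proof}
We use \eqref{exact}. Its integrand vanishes on $[0,t]$.

\emph{Step 1: the spike.} On $(t,\tau]$ we have $\kappa^\e=0$. By \eqref{apriori} and H\"older's inequality, the integrand differs from $1_F\delta H(s;v)$ by a term whose $L^1(\QQ)$ norm is at most $K\sqrt\e\,\|\vartheta_s\|_{L^{3/2}(\QQ)}$. The averages of $\|\vartheta_s\|_{L^{3/2}(\QQ)}$ over $(t,\tau]$ are bounded because $t\in\CT$. By \eqref{leb}, this interval contributes $\e\,\EQ[1_F\delta H(t;v)]+o(\e)$.

\emph{Step 2: reduction to finite sums.} After $\tau$ the two controls agree. By Lemma \ref{lem:zeta}, $\EQ\int\kappa^\e\cdot\zeta\,ds=0$. Hence, by Taylor's formula, the rest of \eqref{exact} divided by $\e$ equals
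\begin{equation}\label{rest}
\frac12\EQ\,\Pi^\e\Big(\frac\chi{\sqrt\e},\frac\chi{\sqrt\e}\Big)
-\EQ\int_\tau^T\frac{\kappa_s^\e}{\sqrt\e}\cdot\Big(\frac{\Gamma_s-1}{\sqrt\e}\,\zeta_s+\Gamma_s\,q_{2,s}^*\frac{\chi_s}{\sqrt\e}\Big)ds .
\end{equation}
Here $\Pi^\e$ is obtained from $\Pi_\tau$ by three changes. The Hessians $M_{xx}$ and $H_{xx}$ are averaged over the points $\wh x+r\chi$, $0\le r\le1$, with weight $2(1-r)\,dr$. The gradient $\wh h_x$ is replaced by $\overline h_x$. The terminal term and the integrand are multiplied by $\Gamma_T$ and $\Gamma_s$.

The forms $\Pi^\e$ satisfy \eqref{Pibound} uniformly in $\e$, since $\frac23+\frac3{18}=\frac56$. For fixed $i,j$, the integrand of $\Pi^\e(y^i,y^j)$, extended by zero to $[t,\tau]$, converges in measure to that of $\Pi_t(y^i,y^j)$. This follows from \eqref{apriori} and from the continuity in $x\in L^4$ of the derivatives in fixed directions. The integrands are bounded in $L^{4/3}(ds\otimes d\QQ)$, and the terminal term is treated in the same way. Vitali's theorem gives
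\[
\Pi^\e(y^i,y^j)\to\Pi_t(y^i,y^j)\quad\text{in }L^{6/5}(\QQ).
\]
Now replace the three normalized processes in \eqref{rest} by the finite sums in \eqref{approx}. The uniform bound on $\Pi^\e$, \eqref{theta}, \eqref{apriori} and H\"older's inequality show that \eqref{rest} equals
\begin{equation}\label{finite}
\sum_{i,j\le n}\EQ[\gamma_i\gamma_jZ_{ij}]+r(n,\e),\qquad\text{with}\quad\lim_{n\to\infty}\limsup_{\e\to0}|r(n,\e)|=0 .
\end{equation}

\emph{Step 3: the Gaussian factors.} The variable $Z=\wh\rho_TZ_{ij}$ does not depend on $\e$ and belongs to $L^{8/7}(\PP)$. For $r>0$ let $\mathcal K_r$ be generated by $\CF_t$ and the increments of $(W,Y)$ on $[t+r,T]$. By continuity of the paths, these $\sigma$-fields increase to $\CF_T$ as $r\downarrow0$. So $Z^r=\EE[Z|\mathcal K_r]\to Z$ in $L^{8/7}(\PP)$.

For $\e\le r$ the $\gamma_i$ are independent of $\mathcal K_r$, and hence $\EE[\gamma_i\gamma_jZ^r]=1_{\{i=j\}}\EE Z$. The $L^8(\PP)$ norm of $\gamma_i\gamma_j$ does not depend on $\e$. It follows that
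\[
\EQ[\gamma_i\gamma_jZ_{ij}]\to1_{\{i=j\}}\EQ Z_{ii}.
\]
For $i>d$ we have $\EQ Z_{ii}=\frac12\EQ P_t(a^i,a^i)$, and these terms are absolutely summable. Let $\e\to0$ and then $n\to\infty$ in \eqref{finite}.
\end{proof}

\subsection{The second-order adjoint along the tangent system}
\begin{lem}\label{lem:P}
If $y$ solves \eqref{tangent} with initial value $a$ and input $k$, then
\[
\EQ\Pi_t(y,y)=\EQ P_t(a,a)+2\,\EQ\int_t^TP_s(\wh g_sk_s,y_s)\,ds .
\]
\end{lem}
\begin{proof}
Put $\phi=\wh gk$. Let $y^{(r)}$ be the solution with initial value $a$ and input $k1_{(t,r]}$, and set $\Psi(r)=\EQ\Pi_t(y^{(r)},y^{(r)})$. Then $\Psi(t)=\EQ P_t(a,a)$ and $\Psi(T)=\EQ\Pi_t(y,y)$.

The quotient $w^\e=(y^{(r+\e)}-y^{(r)})/\e$ vanishes up to time $r$ and solves the linear equation with forcing $\e^{-1}\phi1_{(r,r+\e]}$. By \eqref{conv} its moments are bounded uniformly in $r$, $\e$ and time. Thus $\Psi$ is Lipschitz, by \eqref{Pibound}.

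Let $r$ be a Lebesgue point of $\phi$ for all the norms $\mn\cdot_\nu$. In the mild formula for $w^\e_{r+\e}$, the forcing term tends to $\phi_r$ and the other terms are $O(\sqrt\e)$. Also $y^{r,\phi_r}_{r+\e}\to\phi_r$. Both processes solve the homogeneous equation after $r+\e$, so
\[
\sup_{s\ge r+\e}\mn{w^\e_s-y_s^{r,\phi_r}}_\nu\to0 .
\]
The interval $(r,r+\e]$ contributes $o(1)$ to the difference quotient of $\Psi$, by \eqref{theta}. Since $y^{(r)}=y^{r,y_r}$ on $[r,T]$, formula \eqref{P} gives, for almost every $r$,
\[
\Psi'(r)=2\,\EQ\Pi_r(y^{r,\phi_r},y^{r,y_r})=2\,\EQ P_r(\phi_r,y_r).
\]
Integrating over $[t,T]$ proves the lemma.
\end{proof}

\subsection{Proofs of Theorem \ref{thm} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm}]
By \eqref{etatilde}, $\eta^i_s-\widetilde\eta^{\,i}_s$ is $\CF^Y_s$-measurable up to null sets, and it has all moments. Lemma \ref{lem:zeta} therefore allows us to replace $\widetilde\eta^{\,i}$ by $\eta^i$ in $\EQ Z_{ii}$. Lemma \ref{lem:P} and \eqref{out} then give
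\[
\EQ Z_{ii}=\tfrac12\EQ P_t(a^i,a^i)-\EQ\int_t^Tk_s^i\cdot O_s(\eta_s^i,y_s^i)\,ds .
\]
Sum over $i$ and use \eqref{VI} and \eqref{limit}. We obtain
\begin{equation}\label{final}
\EQ[1_F\CH_t(v)]\ge\sum_{j=1}^d\EQ\int_t^Tk_s^j\cdot O_s(\eta_s^j,y_s^j)\,ds .
\end{equation}

Every input supported in $(t,T]\times F$ is the limit in measure of a uniformly bounded sequence of simple inputs supported there. By \eqref{conv} and Gronwall's lemma, the solutions of \eqref{tangent} converge in all moments along such a sequence. In view of \eqref{theta} and \eqref{Pbound}, inequality \eqref{final} extends to all these inputs.

Now let $k^1,\dots,k^d$ be arbitrary inputs on $(t,T]$, and let $(\eta^j,y^j)$ start from $(\delta h^j(t;v),\delta g^j(t;v))$. Multiplying the data of \eqref{tangent} by $1_F$ multiplies its solution by $1_F$. Since $F\in\CF_t^Y$ is arbitrary, \eqref{final} yields
\[
\CH_t(v)\ge\sum_{j=1}^d\EQ\Big[\int_t^Tk_s^j\cdot O_s(\eta_s^j,y_s^j)\,ds\,\Big|\,\CF_t^Y\Big]\qquad\text{a.s.}
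\]
Taking the essential supremum over $k^1,\dots,k^d$ in turn proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $(\alpha,a)$ be $\CF_t$-measurable with all moments, and put $o=\EQ[O_t(\alpha,a)|\CF_t^Y]$. Let $c:[0,1]\to\rr^d$ be a deterministic $C^1$ curve with $c(0)=0$. In \eqref{tangent} take
\[
k_s=\e^{-1}c'\big((s-t)/\e\big)\,1_{(t,t+\e]}(s).
\]
Since $t\in\CT$, inequality \eqref{conv} gives
\[
(\eta_{t+\e r},y_{t+\e r})\to\big(\alpha+\wh h_t\cdot c(r),\ a+\wh g_tc(r)\big)
\]
in all moments, uniformly in $r\in[0,1]$.

Consider the conditional expectation in \eqref{stor}. With an error tending to zero in $L^1(\QQ)$, we may replace $(\eta,y)$ by this limit, and $(\zeta_s,q_{2,s},\wh g_s)$ by their values at $t$. This uses the definition of $\CT$ and \eqref{Pbound}. The form $P_s$ is then evaluated on finitely many fixed $\CF_t$-measurable pairs. By \eqref{P} and \eqref{Pcont}, it may be replaced by $P_t$ under the conditional expectation. Hence
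\begin{equation}\label{curve}
\CA_t(\alpha,a)\ge\int_0^1c'(r)\cdot\big(o-S_tc(r)\big)\,dr\qquad\text{a.s.}
\end{equation}

Take $(\alpha,a)=(0,0)$, for which the left side is zero. For $j\ne l$, the closed curve with $c^j(r)=\sin2\pi r$, $c^l(r)=1-\cos2\pi r$ and all other coordinates zero gives $S_t^{jl}\le S_t^{lj}$. Exchanging $j$ and $l$ shows that $S_t$ is symmetric.

For a general $(\alpha,a)$, the lines $c(r)=r\xi$ with rational $\xi$ give
\[
\CA_t(\alpha,a)\ge\sup_{\xi\in\rr^d}\big(\xi\cdot o-\tfrac12\xi\cdot S_t\xi\big).
\]
At $(0,0)$ this shows $S_t\ge0$. The supremum equals $\frac12o\cdot S_t^+o$ if $o$ is in the range of $S_t$, and is infinite otherwise. Apply this to each column of $D_t(v)$ and use \eqref{main}.
\end{proof}

\section{Examples}\label{sec:ex}
The quantities $\CH$, $\CA$, $S$ and $D$ are defined for every admissible $\wh u$, so they can be used to test candidates.

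\subsection{A stochastic heat equation}
Let $A$ be the Dirichlet Laplacian on $\Lambda=(0,\pi)$. Take $N=d=1$, $\Xi=\rr$, $\sigma=1$, and let $b,h,m,x_0$ vanish. The control is $u=(\mu,w)\in\rr\times U_0$, and
\[
dx_t=\Delta x_t\,dt+dW_t+g_{w_t}\,dY_t,\qquad L(t,x,u)=\tfrac12\mu^2-\mu\qv{\theta,x}+c(t,w).
\]
The functions $\theta(\lambda)$, $g_w(\lambda)$ and $c(t,w)$ are bounded, measurable, and continuous in $(t,w)$. Assumption \ref{ass} holds. The controller sees $Y$ but not $W$, chooses a noise profile $g_w$, and makes an estimate $\mu$ of $\qv{\theta,x}$.

Let $G_w(r)=\qv{\theta,e^{r\Delta}g_w}$ be the response of the profile $g_w$. Write $(\cdot,\cdot)_t$ and $|\cdot|_t$ for the inner product and norm of $L^2(0,T-t)$. Fix $w_0\in U_0$ such that $G:=G_{w_0}$ is not identically zero, and consider
\[
\wh u_t=(\wh\mu_t,w_0),\qquad\wh\mu_t=\int_0^tG(t-s)\,dY_s .
\]
Put $R(t,w)=c(t,w)-c(t,w_0)-\frac12|G_w|_t^2+\frac12|G|_t^2$.

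\begin{prop}\label{prop:heat}
For $0<t<T$ and $v=(\mu,w)$,
\begin{equation}\label{heat}
\CA_t(0,g_w-g_{w_0})=\tfrac12|G_w-G|_t^2,\qquad
\CH_t(v)-\CA_t(0,g_w-g_{w_0})=\tfrac12(\mu-\wh\mu_t)^2+R(t,w).
\end{equation}
The control $\wh u$ is optimal if and only if it satisfies \eqref{main} for almost every $t$ and every $v$. The right side of \eqref{inst} equals $\frac12(G,G_w-G)_t^2/|G|_t^2$.
\end{prop}
\begin{proof}
Here $\QQ=\PP$. For any admissible control, $\EE[\qv{\theta,x_t}|\CF_t^Y]$ equals $X_t:=\int_0^tG_{w_s}(t-s)\,dY_s$. Completing the square and using It\^o's isometry,
\[
J(u)=\EE\int_0^T\Big(\tfrac12(\mu_t-X_t)^2+c(t,w_t)-\tfrac12|G_{w_t}|_t^2\Big)dt .
\]
Since $R$ is continuous in $t$, the control $\wh u$ is optimal exactly when $R\ge0$ everywhere.

We have $\wh H_x=-\wh\mu\theta$ and $\Pi=0$. Hence $P=0$ and
\[
p_t=-\int_t^Te^{(s-t)\Delta}\theta\ \EE[\wh\mu_s|\CF_t]\,ds,\qquad q_1=0,\qquad q_{2,t}=-\int_0^{T-t}G(r)\,e^{r\Delta}\theta\,dr .
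\]
It follows that $S_t=|G|_t^2$, $D_t(v)=-(G,G_w-G)_t$, and
\begin{equation}\label{heatH}
\CH_t(v)=\tfrac12(\mu-\wh\mu_t)^2+c(t,w)-c(t,w_0)-(G,G_w-G)_t .
\end{equation}

Start the tangent system from $(0,g_w-g_{w_0})$. Then $\eta=0$ and
\[
\qv{\theta,y_s}=(G_w-G)(s-t)+\int_t^sG(s-r)k_r\,dr .
\]
For fixed $s$, the function $r\mapsto\qv{\theta,e^{(s-r)\Delta}y_r}$ has derivative $G(s-r)k_r$. Integrate the derivative of its square over $t\le r\le s\le T$. This gives
\[
\int_t^Tk_r\,O_r(0,y_r)\,dr=\frac12|G_w-G|_t^2-\frac12\int_t^T\qv{\theta,y_s}^2ds .
\]

It remains to make the last integral arbitrarily small. Titchmarsh's theorem \cite{Tit26} states that if the convolution of two integrable functions vanishes a.e.\ on $(0,l)$, then they vanish a.e.\ on intervals $(0,l_1)$ and $(0,l_2)$ with $l_1+l_2\ge l$. The function $G$ is analytic on $(0,\infty)$ and not identically zero, so it vanishes on no interval. Convolution with $G$ is therefore injective on $L^2(0,T-t)$. Its adjoint is its conjugate by time reversal and is injective too. So convolution with $G$ has dense range, and bounded deterministic inputs suffice to approximate $G-G_w$.

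This proves the first identity in \eqref{heat}. The second follows from \eqref{heatH}, and it shows that \eqref{main} is equivalent to $R\ge0$.
\end{proof}

\begin{exm}[The bound is attained]
Let $c(t,w)=\frac12|G_w|_t^2$. Then $R=0$, so $\wh u$ is optimal. Equality holds in \eqref{main} at $v=(\wh\mu_t,w)$ for every $w$, and both sides are positive when $G_w\ne G$. In particular, the right side of \eqref{main} cannot be multiplied by any constant greater than one.
\end{exm}

\begin{exm}[Peng's inequality is strictly weaker]
Let $\theta=1$, $c=0$, $U_0=\{1,-2\}$, $g_w=w$ and $w_0=1$. These data satisfy the assumptions of \cite{CQY25}. By \eqref{heatH},
\[
\CH_t(\mu,1)=\tfrac12(\mu-\wh\mu_t)^2,\qquad \CH_t(\mu,-2)=\tfrac12(\mu-\wh\mu_t)^2+3|G|_t^2 .
\]
Thus $\CH_t(v)>0$ whenever $v\ne\wh u_t$ and $t<T$. But $R(t,-2)=-\frac32|G|_t^2<0$. So $\wh u$ is not optimal, and \eqref{main} fails at every $t\in(0,T)$.
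\end{exm}

\begin{exm}[The whole horizon is needed]
Let $U_0=\{0,1\}$, $w_0=0$, $g_0=\sin\lambda$, $g_1=\sin2\lambda$, and $\theta=g_0+g_1$. Then $G(r)=\frac\pi2e^{-r}$ and $G_1(r)=\frac\pi2e^{-4r}$. For $t<T$, the distance $d_t$ in $L^2(0,T-t)$ from $G_1$ to the line $\rr G$ is positive. By Proposition \ref{prop:heat}, at $w=1$ the right side of \eqref{main} exceeds that of \eqref{inst} by $d_t^2/2$.

Choose $c(t,0)=0$, and choose $c(t,1)$ so that $R(t,1)=-d_t^2/4$. Then $S_t>0$, and \eqref{inst} holds strictly for all $v\ne\wh u_t$. The identity of Lemma \ref{lem:zeta} holds as well, because $\wh u$ is optimal when $U_0$ is reduced to $\{0\}$. Nevertheless $\wh u$ is not optimal, and \eqref{main} fails at every $t\in(0,T)$.
\end{exm}

\subsection{A controlled sensor}
In the last example the control does not act on the state at all.

\begin{exm}\label{ex:sensor}
Let $\Lambda$ be a point, $N=d=1$, $T=2$, and let $A,b,\sigma,g,m$ vanish. Let $x_0=\pm1$ with equal probabilities, so that $x_t=x_0$. Take
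\[
u=(\mu,w)\in\rr\times\{0,1\},\qquad h=w\sin(\pi x/2),\qquad \ell=\tfrac12(\mu-x)^2 .
\]
The sensor is free. Consider the policy that keeps it off until time $1$ and always uses the best estimate:
\[
\wh w_t=1_{\{t>1\}},\qquad \wh\mu_t=\EQ[x_0|\CF_t^Y]=\tanh(Y_{t\vee1}-Y_1)\,1_{\{t>1\}}.
\]
For $t\le1$ the process $z_t$ is deterministic, so $\zeta_t=0$. For $t>1$ we have $z_t=V(t,x_0(Y_t-Y_1))$, where
\[
V(t,r)=\frac12\int_0^{2-t}\EQ\big(1-\tanh(r+s+B_s)\big)^2ds .
\]
Thus $\zeta_t=-x_0\Theta_t$ on $(1,2)$, with $\Theta_t=-V_r(t,x_0(Y_t-Y_1))>0$.

For $t<1$ we get $S_t=D_t=0$ and $\CH_t(\mu,w)=\frac12\mu^2$. For $t\in(1,2)$ we get
\[
S_t=\EQ[\Theta_t|\CF_t^Y],\qquad D_t(\mu,w)=(1-w)S_t,\qquad \CH_t(\mu,w)=\tfrac12(\mu-\wh\mu_t)^2+(1-w)S_t .
\]
Hence Peng's inequality and \eqref{inst} both hold.

Now let $t<1$ and $v=(0,1)$, so that $\CH_t(v)=0$ and $\delta h(t;v)=x_0$. The input $k=-1_{(1,2]}$ gives $y=0$ and $\eta_s=x_0(2-s)$ for $s\ge1$. Therefore
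\[
\CA_t(x_0,0)\ge\EQ\Big[\int_1^2(2-s)\Theta_s\,ds\,\Big|\,\CF_t^Y\Big]>0 ,
\]
and Theorem \ref{thm} rejects the policy.
\end{exm}

\section{Concluding remarks}
Under Assumption \ref{ass}, the zero on the right side of the partially observed maximum principle can be replaced by an available storage computed from the same adjoint processes. The improvement is strict, and the new bound is attained. When the control enters neither $h$ nor $g$, the theorem reduces to Peng's inequality together with the passivity condition $\CA_t(0,0)=0$.

The condition is necessary in general, and we have proved sufficiency only for the candidates in Proposition \ref{prop:heat}. Lemma \ref{lem:shift} uses that the coefficients do not depend explicitly on the observation path. Natural next questions are to find wider classes in which \eqref{main} is sufficient, and to use offsets as descent directions in numerical schemes such as that of \cite{CQY25}.

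\begin{thebibliography}{99}
\bibitem{BEK89} J. S. Baras, R. J. Elliott, and M. Kohlmann, \emph{The partially observed stochastic minimum principle}, SIAM J. Control Optim., 27 (1989), pp. 1279--1292.
\bibitem{Ben83} A. Bensoussan, \emph{Maximum principle and dynamic programming approaches of the optimal control of partially observed diffusions}, Stochastics, 9 (1983), pp. 169--222.
\bibitem{Bis81} J.-M. Bismut, \emph{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete, 56 (1981), pp. 469--505.
\bibitem{CQY25} Y. Cao, H. Qian, and G. Yin, \emph{Optimal control of stochastic partial differential equations with partial observations: Stochastic maximum principles and numerical approximation}, arXiv:2504.14431, 2025.
\bibitem{DM13} K. Du and Q. Meng, \emph{A maximum principle for optimal control of stochastic evolution equations}, SIAM J. Control Optim., 51 (2013), pp. 4343--4362.
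\bibitem{FZZ17} H. Frankowska, H. Zhang, and X. Zhang, \emph{First and second order necessary conditions for stochastic optimal controls}, J. Differential Equations, 262 (2017), pp. 3689--3736.
\bibitem{FHT13} M. Fuhrman, Y. Hu, and G. Tessitore, \emph{Stochastic maximum principle for optimal control of SPDEs}, Appl. Math. Optim., 68 (2013), pp. 181--217.
\bibitem{Goh66} B. S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966), pp. 716--731.
\bibitem{Hau87} U. G. Haussmann, \emph{The maximum principle for optimal control of diffusions with partial information}, SIAM J. Control Optim., 25 (1987), pp. 341--361.
\bibitem{HP91} Y. Hu and S. Peng, \emph{Adapted solution of a backward semilinear stochastic evolution equation}, Stochastic Anal. Appl., 9 (1991), pp. 445--459.
\bibitem{LT95} X. Li and S. Tang, \emph{General necessary conditions for partially observed optimal stochastic controls}, J. Appl. Probab., 32 (1995), pp. 1118--1137.
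\bibitem{LZ14} Q. L\"u and X. Zhang, \emph{General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions}, Springer, 2014.
\bibitem{NVW07} J. M. A. M. van Neerven, M. C. Veraar, and L. Weis, \emph{Stochastic integration in UMD Banach spaces}, Ann. Probab., 35 (2007), pp. 1438--1478.
\bibitem{Pen90} S. Peng, \emph{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim., 28 (1990), pp. 966--979.
\bibitem{QYCZ26} H. Qian, G. Yin, Y. Cao, and G. Zhang, \emph{Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps}, arXiv:2603.01188, 2026.
\bibitem{RS84} R. Radner and J. E. Stiglitz, \emph{A nonconcavity in the value of information}, in Bayesian Models in Economic Theory, North-Holland, 1984, pp. 33--52.
\bibitem{SS26} J. B. Spille and W. Stannat, \emph{Peng's maximum principle for McKean--Vlasov stochastic differential equations with common noise}, arXiv:2606.06193, 2026.
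\bibitem{SW21} W. Stannat and L. Wessels, \emph{Peng's maximum principle for stochastic partial differential equations}, SIAM J. Control Optim., 59 (2021), pp. 3552--3573.
\bibitem{SW24} W. Stannat and L. Wessels, \emph{Necessary and sufficient conditions for optimal control of semilinear stochastic partial differential equations}, Ann. Appl. Probab., 34 (2024); arXiv:2112.09639.
\bibitem{Tan98} S. Tang, \emph{The maximum principle for partially observed optimal control of stochastic differential equations}, SIAM J. Control Optim., 36 (1998), pp. 1596--1617.
\bibitem{Tit26} E. C. Titchmarsh, \emph{The zeros of certain integral functions}, Proc. London Math. Soc. (2), 25 (1926), pp. 283--302.
\bibitem{Wil72} J. C. Willems, \emph{Dissipative dynamical systems. Part I: General theory}, Arch. Rational Mech. Anal., 45 (1972), pp. 321--351.
\bibitem{XY26} J. Xiong and Y. Yang, \emph{A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations}, arXiv:2606.10844, 2026.
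\bibitem{ZZ15} H. Zhang and X. Zhang, \emph{Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint}, SIAM J. Control Optim., 53 (2015), pp. 2267--2296.
\bibitem{Zho91} X. Y. Zhou, \emph{A unified treatment of maximum principle and dynamic programming in stochastic controls}, Stochastics Stochastics Rep., 36 (1991), pp. 137--161.
\end{thebibliography}
\end{document}
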